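# From Isotonic to Hölder Regression: Unrestricted Slope Selection under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takatsu, Zhang and Kuchibhotla estimate a regression function by an isotonic fit minus a linear function, with the slope chosen by least squares on held-out data. Their oracle inequality requires a bounded range of slopes. It contains a squared logarithm and, when the errors have only a finite variance, a term of order $n^{-1/2}$. We prove a stronger inequality for the same estimator. Under a bounded conditional variance, selecting the slope costs order $1/n$. If the design density is bounded below, the slope may range over the whole real line. The estimator attains the rate $m\log(en/m)/n$ for $m$-piece signals, and the minimax rate $n^{-2\alpha/(2\alpha+1)}$ on every Hölder class of order $\alpha\le 1$, with no logarithmic loss. We also settle their question about functions of bounded variation: the exact worst-case rate is $n^{-2/5}$, and no choice of slope improves it.

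*Keywords:* Isotonic regression, Hold-out selection, Oracle inequality, Heavy tails, Martingale variation

## 1 Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed (IID) pairs in $[0,1]\times\mathbb R$, with
$$Y_i=f_0(X_i)+\xi_i,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]\le\sigma^2. \tag{1}$$
The function $f_0$ is bounded, and the law of $\xi_i$ may depend on $X_i$. The loss is $\|\widehat f-f_0\|^2$, where $\|\cdot\|$ is the norm of $L_2(P_X)$.

Adding $Lx$ to an $L$-Lipschitz function makes it non-decreasing. Takatsu, Zhang and Kuchibhotla (2023), henceforth TZK, turned this fact into an estimator: regress $Y+LX$ isotonically on $X$, subtract $Lx$, and choose $L$ on held-out data. Their main result, Theorem 4.3, assumes $|L|\le L_+$ and $q\ge2$ conditional moments. It compares the estimator with any non-decreasing $m$-step function minus $Lx$, up to a remainder of order
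$$\frac{m\sigma^2B_n^2\log^2n}{n}+\log(1+L_+\sqrt n)\Big(B_nn^{-1+1/q}+\frac{B_n^2}{n}\Big),\qquad B_n=\|f_0\|_\infty+\sigma^2+L_+ . \tag{2}$$
For $q<3$, this misses the Lipschitz rate by a power of $n$. TZK therefore introduce a second selection rule, a median-of-means tournament over a finite grid.

We show that their original least squares rule already performs better than either guarantee. The level sets of the isotonic fit can only split as $L$ grows, so the path of fits is an average of time-changed martingales. Its local complexity is then bounded by a constant, however long the path is. The consequences are as follows.

- **Finite variance suffices.** The term $n^{-1+1/q}$ disappears. The estimator competes with the best slope in hindsight at a cost of order $1/n$ (Theorem 4.1).
- **No bound on the slope.** If the design density is bounded below, $L$ may range over $\mathbb R$. TZK observed this numerically (their Remark 3.1). For arbitrary designs the cost is $L_+^2/n$, and this is unavoidable.
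- **Fewer logarithms.** The adaptive rate is $m\log(en/m)/n$, and the Lipschitz rate is $n^{-2/3}$ (Theorem 4.3 and Corollary 4.5).
- **Adaptation to smoothness.** The estimator is rate optimal on all Hölder classes of order $\alpha\le1$ at once (Corollary 5.1).
- **Bounded variation.** TZK prove the rate $(\log n)^{4/9}n^{-2/9}$ and ask whether the proof or the method is responsible for its suboptimality. Both are: the exact rate is $n^{-2/5}$ (Theorem 5.2).

| Signal | TZK, least squares selection | This article, same estimator |
|---|---|---|
| $m$ steps plus linear | $m\log^2n/n+n^{-1+1/q}\log n$ | $m\log(en/m)/n$ |
| Monotone plus linear | $(\log n)^{4/3}n^{-2/3}+n^{-1+1/q}\log n$ | $n^{-2/3}$ |
| Hölder, $\alpha<1$ | no rate stated | $n^{-2\alpha/(2\alpha+1)}$ |
| Bounded variation | $(\log n)^{4/9}n^{-2/9}$ | $n^{-2/5}$, with a matching lower bound |

*Table 1.1. Rates in probability. The last column needs only $q=2$. The first two rows allow any design and take $L_+$ fixed. The last two use the design conditions of Section 5.*

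### Notation

Throughout, $n\ge2$ and $N=\lceil n/2\rceil$. The empirical measures of the training and validation samples are $\mathbb P_N$ and $\mathbb P'$, and $\|\cdot\|_N$ is the norm of $L_2(\mathbb P_N)$. We write $Ph$ for the integral of $h$ under the law of one observation, $\mu$ for Lebesgue measure, and $\operatorname{osc}_Ig=\sup_Ig-\inf_Ig$. The *3-variation* of $t\mapsto h_t$ is the supremum of $(\sum_j|h_{t_j}-h_{t_{j-1}}|^3)^{1/3}$ over finite increasing sequences. The quantile function of $P_X$ is $Q$, with the convention $Q(0)=0$, $Q(1)=1$. Positive constants $c,C$ may change between lines. They are universal unless a subscript or the text says otherwise.

## 2 Literature Review

For isotonic regression with fixed design, the rates $n^{-2/3}$ and $m\log(en/m)/n$ are established in Zhang (2002), Chatterjee et al. (2015) and Bellec (2018). Baraud (2026) gives fixed-design $\ell_1$ bounds under heteroscedasticity and weak moment conditions. For random design, Han and Wellner (2018) obtain $m\log^2n/n$ with errors independent of the covariates, and they point out the extra logarithm in their Remark 5. Kuchibhotla and Patra (2022) allow heteroscedastic errors. From these two papers we borrow the principle that small localized envelopes make least squares insensitive to heavy tails. Wang (2026) determines the worst-case risk of Lipschitz least squares with a prescribed constant and Gaussian errors. None of these works selects a slope.

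General bounds for validation use the size or the entropy of the candidate family (van der Vaart et al., 2006; Feng and Simon, 2019; TZK). For arbitrary candidates, a term $n^{-1+1/q}$ can occur (Mitchell and van de Geer, 2008), so removing it requires structure. The closest precedent is the theory of ordered linear smoothers under Gaussian noise, where the cost of tuning does not depend on the number of candidates (Kneip, 1994; Bellec and Yang, 2019). Our candidates are nonlinear, and their ordering depends on the data.

The nesting of level sets in Proposition 3.1 is known in one-dimensional sticky particle dynamics (Brenier and Grenier, 1998; Natile and Savaré, 2009). We combine it with the martingale inequality of Lépingle (1976) and with a comparison of empirical and population norms.

## 3 Estimation Procedure

### 3.1 The two-stage estimator

Fix a non-empty closed set $\mathcal L\subseteq\mathbb R$. The following is the procedure that TZK call `MEAN`.

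1. Split the data into a training sample $D_1$ of size $N$ and a validation sample $D_2$.
2. For each $L$, let $\widehat g_L$ minimize $\mathbb P_N\{Y+LX-g(X)\}^2$ over non-decreasing $g$. Put $\widehat f_L(x)=\widehat g_L(x)-Lx$.
3. Let $\widehat L$ be any measurable minimizer of $\mathbb P'\{Y-\widehat f_L(X)\}^2$ over $\mathcal L$. Return $\widehat f_n=\widehat f_{\widehat L}$.

Let $x_1<\dots<x_p$ be the distinct training covariates. We use the left-continuous step version of $\widehat g_L$, which is constant on each of $[0,x_1],(x_1,x_2],\dots,(x_{p-1},1]$.

### 3.2 The path of fits

Let $c_L(x)$ be the mean of the training covariates in the level set of $\widehat g_L$ that contains $x$.

**Proposition 3.1.** *There are real numbers $\tau_1,\dots,\tau_{p-1}$ such that $\widehat g_L(x_j)<\widehat g_L(x_{j+1})$ if and only if $L>\tau_j$. For $a<b$ and $x\in[0,1]$,*
$$\widehat f_b(x)-\widehat f_a(x)=\int_a^b\{c_L(x)-x\}\,dL. \tag{3}$$

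The path is thus continuous and affine between finitely many knots. On each unbounded piece, the criterion in Step 3 is constant or coercive, so its minimum over $\mathcal L$ is attained. The same is true of $L\mapsto\|\widehat f_L-f_0\|$.

Let $\mathcal V_{a,b}(x)$ be the 3-variation of $L\mapsto\widehat f_L(x)$ on $[a,b]$. The next result controls a whole stretch of the path by its endpoints.

**Proposition 3.2.** *For every training sample and all $a<b$, $\ \|\mathcal V_{a,b}\|_N\le C\|\widehat f_b-\widehat f_a\|_N$.*

Both propositions are proved in Appendix A.

## 4 Oracle Inequalities and Rates of Convergence

We work under (1) and one of the following two assumptions.

**Assumption (A1).** The set $\mathcal L$ has finite diameter $|\mathcal L|$. The design is arbitrary.

**Assumption (A2).** $P_X\ge c_0\mu$ on $[0,1]$ for some $c_0>0$. The set $\mathcal L$ may be unbounded.

Under (A2), constants and sample size thresholds may also depend on $c_0$.

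### 4.1 Oracle inequalities for the two stages

**Theorem 4.1 (Slope selection).** *Let $\epsilon\in(0,1)$.*

*(i) Under (A1), with probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|\le\min_{L\in\mathcal L}\|\widehat f_L-f_0\|+\frac{C(\sigma+|\mathcal L|)}{\sqrt{n\epsilon}}.$$

*(ii) Under (A2), for $n\ge n_\epsilon$, with probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|\le(1+n^{-1/7})\min_{L\in\mathcal L}\|\widehat f_L-f_0\|+\frac{C\sigma}{\sqrt{n\epsilon}}.$$

The proof is in Appendix C. The benchmark here is the smallest realized loss along the path.

For the first stage, take $m\in\{1,\dots,n\}$ and $V\ge0$. Let $\mathcal F_{m,V}(L)$ consist of the functions $g(x)-Lx$ such that $g$ is non-decreasing and $\sum_j\operatorname{osc}_{I_j}g\le V$ for some partition of $[0,1]$ into at most $m$ intervals $I_j$. The case $V=0$ gives the submodels of TZK. Define
$$\omega_n(g)=\frac1N\sum_{k=1}^N\Big\{g\big(Q(\tfrac kN)\big)-g\big(Q(\tfrac{k-1}N)\big)\Big\}^2\le\frac{\{g(1)-g(0)\}^2}{N}, \tag{4}$$
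$$\mathrm R^{\rm Est}_{m,V}=\frac{\sigma^2m\log(en/m)}{n}+\Big(\frac{\sigma^2V}{n}\Big)^{2/3},\qquad \mathrm R^{\rm Grid}_{f,L}=\omega_n(f+Lx)+\frac{\sigma^2+\|f-f_0\|_\infty^2}{n}.$$

**Theorem 4.2 (Fixed slope).** *For every design, $L\in\mathbb R$, $f\in\mathcal F_{m,V}(L)$ and $\delta\in(0,1)$,*
$$\mathbb E\big(\|\widehat f_L-f_0\|^2-\|f-f_0\|^2\big)_+\le\delta\|f-f_0\|^2+C\,\mathrm R^{\rm Est}_{m,V}+C\delta^{-2}\,\mathrm R^{\rm Grid}_{f,L}.$$

This theorem and the next three results are proved in Appendix D.

### 4.2 The oracle inequality for the final estimator

The following is our main result.

**Theorem 4.3.** *Let $\epsilon,\delta\in(0,1)$. Assume either (A1), or (A2) and $n\ge n_{\epsilon,\delta}$. With probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|^2\le\inf_{L\in\mathcal L}\ \inf_{m,V}\ \inf_{f\in\mathcal F_{m,V}(L)}\Big\{(1+\delta)\|f-f_0\|^2+C_{\epsilon,\delta}\big(\mathrm R^{\rm Est}_{m,V}+\mathrm R^{\rm Grid}_{f,L}\big)\Big\}+C_{\epsilon,\delta}\mathrm R^{\rm CV},$$
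*where $\mathrm R^{\rm CV}=|\mathcal L|^2/n$ under (A1) and $\mathrm R^{\rm CV}=0$ under (A2).*

In the setting of TZK, it takes a form that can be compared directly with (2).

**Corollary 4.4 (Bounded slopes).** *Let $\mathcal L\subseteq[-L_+,L_+]$. For every design, with probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|^2\le\inf_{L\in\mathcal L,\ m\le n}\Big\{(1+\delta)\inf_{f\in\mathcal F_{m,0}(L)}\|f-f_0\|^2+C_{\epsilon,\delta}\frac{\sigma^2m\log(en/m)}n\Big\}+C_{\epsilon,\delta}\frac{(\|f_0\|_\infty+L_+)^2}{n}.$$

**Corollary 4.5 (Worst case and low complexity).** *Assume either (A1), or (A2) and $n\ge n_\epsilon$. Suppose that $f_0+L_0x$ is non-decreasing for some $L_0\in\mathcal L$, and put $V_0=f_0(1)-f_0(0)+L_0$. With probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|^2\le C_\epsilon\Big\{\Big(\frac{\sigma^2V_0}{n}\Big)^{2/3}+\frac{\sigma^2\log(en)+V_0^2}{n}+\mathrm R^{\rm CV}\Big\}.$$
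*If also $f_0\in\mathcal F_{m,0}(L_0)$, then with probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|^2\le C_\epsilon\Big\{\frac{\sigma^2m\log(en/m)+V_0^2}{n}+\mathrm R^{\rm CV}\Big\}.$$

The leading terms are those known for isotonic regression with fixed design and no slope to select. Two features of Theorem 4.3 cannot be removed.

**Proposition 4.6.** *For all large $n$, there are noiseless examples of the following kinds.*

*(i) The design is uniform, $\mathcal L=[-1,1]$ and $\|f_0\|_\infty\le3$. For some $f\in\mathcal F_{n,0}(0)$ with $\|f\|_\infty\le2$, with probability at least $1/2$,*
$$\|\widehat f_n-f_0\|^2\ge\|f-f_0\|^2+c(n\log^2n)^{-2/3}.$$

*(ii) For any $\Lambda>0$, $\mathcal L=[0,\Lambda]$ and $\|f_0\|_\infty$ is arbitrarily small, yet $\|\widehat f_n-f_0\|^2\ge\Lambda^2/(4n)$ with probability at least $1/3$.*

The proof is in Appendix E. Part (i) rules out $\delta=0$. Part (ii) shows that $\mathrm R^{\rm CV}$ is needed for general designs.

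**Remark 4.1 (The leading constant).** Theorem 4.3 of TZK is displayed with leading constant one, while its proof gives an unspecified universal constant. By Proposition 4.6(i), the remainder (2) does not suffice for constant one. We therefore read their result with the universal constant, which $1+\delta$ improves.

## 5 Extension to Hölder and Bounded Variation Classes

In this section (A2) holds and $\mathcal L\supseteq[0,\infty)$, so the estimator has no tuning parameter. Large slopes can now be used to approximate rough functions. The proofs are in Appendix E.

### 5.1 Hölder classes

Only downward increments of $f_0$ need to be controlled.

**Corollary 5.1.** *Let $\alpha\in(0,1]$. Suppose $\|f_0\|_\infty\le A$ and $f_0(y)-f_0(x)\le A(x-y)^\alpha$ whenever $y<x$. For $n\ge n_\epsilon$, with probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|^2\le C_{\epsilon,A,\sigma}\,n^{-2\alpha/(2\alpha+1)}.$$

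This is the minimax rate already on the smaller, two-sided Hölder ball (Stone, 1982).

### 5.2 The exact rate for bounded variation

**Theorem 5.2.** *(i) Suppose also that $P_X\le c_1\mu$, and that the supremum norm and total variation of $f_0$ are at most $A$. For $n\ge n_\epsilon$, with probability at least $1-\epsilon$,*
$$\|\widehat f_n-f_0\|^2\le C_{\epsilon,A,\sigma,c_1}\,n^{-2/5}.$$

*(ii) Let $X$ be uniform, let $\xi$ be standard normal and independent of $X$, and let $f_0=1_{[0,1/2]}$. For all large $n$, with probability at least $1-\epsilon$,*
$$\inf_{L\in\mathbb R}\|\widehat f_L-f_0\|^2\ge c\,\epsilon^2n^{-2/5}.$$

Total variation penalization attains $n^{-2/3}$ (Mammen and van de Geer, 1997). By part (ii), reaching that rate requires a different family of fits, whatever the selection rule.

## 6 Conclusions

For the univariate isotonic decomposition, ordinary validation is enough under finite variance, and it needs no slope bound when the design density is bounded below. The estimator adapts to every Hölder exponent up to one, but a single downward jump slows it to $n^{-2/5}$.

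Our argument depends on nested level sets. It does not cover the convex, higher-order or multivariate decompositions proposed by TZK, and we do not know whether selection costs $1/n$ there under finite variance.

## Appendix A. Proofs Related to the Path of Fits

**Proof of Proposition 3.1.** The isotonic fit is the slope of the greatest convex minorant of the cumulative sum diagram. On each level set, it equals the mean response (Robertson et al., 1988, Chapter 1). There is a jump after $x_j$ exactly when the corresponding point of the diagram lies strictly below every chord that spans it. Equivalently,
$$\operatorname{Av}_{[x_l,x_j]}(Y+LX)<\operatorname{Av}_{[x_{j+1},x_k]}(Y+LX)\quad\text{for all }l\le j<k,$$
where $\operatorname{Av}$ denotes a training average. The average of $X$ is strictly larger on the right. These inequalities therefore hold together precisely on a half-line $(\tau_j,\infty)$.

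Between consecutive knots the level sets are fixed, so $\partial_L\widehat g_L=c_L$. Since $\widehat g_L$ is a projection onto a convex cone, it is continuous in $L$. Integration gives (3). ∎

**Proof of Proposition 3.2.** We use Lépingle's inequality in the following form. If $M$ is a finite real martingale with terminal value $M_\infty$, its 3-variation has $L_2$ norm at most $C\|M_\infty\|_{L_2}$. See Lépingle (1976), or Zorin-Kranich (2024, Theorem 2.1) together with Doob's inequality.

Fix the data and work on the finite probability space $(\{x_1,\dots,x_p\},\mathbb P_N)$. The level sets generate a filtration increasing in $L$. The function $c_L$ is the conditional expectation of $x$ in this filtration, and $c_L=x$ for large $L$. Let $\Delta_\tau=c_{\tau+}-c_\tau$ be the martingale differences, indexed by the distinct knots. Then $x-c_L=\sum_{\tau\ge L}\Delta_\tau$, so (3) gives
$$\widehat f_t-\widehat f_a=-\sum_{\tau>a}\{(\tau\wedge t)-a\}\Delta_\tau,\qquad t\ge a.$$

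For $\tau>a$, put $w_\tau=(\tau\wedge b)-a$, and define
$$M_s=-\sum_{\tau>a:\ w_\tau<s}w_\tau\Delta_\tau,\qquad s\ge0.$$
Since $w_\tau$ is non-decreasing in $\tau$, $M_s$ runs through partial sums of a martingale with terminal value $\widehat f_b-\widehat f_a$. The identity $\int_0^1w\,1\{w<z/v\}\,dv=w\wedge z$ yields
$$\widehat f_t-\widehat f_a=\int_0^1M_{(t-a)/v}\,dv,\qquad a\le t\le b.$$
The 3-variation is a seminorm, and a monotone time change does not increase it. Hence $\mathcal V_{a,b}(x_j)$ is at most the 3-variation of $s\mapsto M_s(x_j)$. Lépingle's inequality finishes the proof. ∎

## Appendix B. Supporting Lemmas

We generate the sample by drawing uniform variables $U_i$ on $(0,1)$, setting $X_i=Q(U_i)$, and drawing $Y_i$ from its conditional law given $X_i$. Given the $U_i$, the errors are independent and centered, with variances at most $\sigma^2$. Let $\mu_N$ be the empirical measure of the training $U_i$.

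### B.1 Comparing empirical and population norms

Let $G:[0,1]\to\mathbb R$ be non-decreasing, and extend it by constants outside $[0,1]$. Put
$$\Omega(G)=\frac1N\sum_{k=1}^N\{G(k/N)-G((k-1)/N)\}^2,$$
so that $\omega_n(g)=\Omega(g\circ Q)$. Let $\mathcal H(G)$ be the set of functions $h$ on $(0,1)$ for which $h+G$ is non-decreasing with values in $[G(0),G(1)]$.

**Lemma B.1.** *There is a functional $W(G)\ge0$, determined by the training $U_i$, that is subadditive and positively homogeneous in $G$ and has two further properties. First, $\mathbb EW(G)^2\le C\Omega(G)$ for deterministic $G$. Second, simultaneously for all $G$ and $h\in\mathcal H(G)$,*
$$\|h\|_{L_2(\mu)}\le\tfrac54\|h\|_{L_2(\mu_N)}+W(G),\qquad \|h\|_{L_2(\mu_N)}\le\tfrac54\|h\|_{L_2(\mu)}+W(G).$$

*Proof.* The argument is a covering of rising-sun type. Let $J_k=((k-1)/N,k/N]\cap(0,1)$, $S_{k,r}=J_k\cup\dots\cup J_{k+r}$ and $S'_{k,r}=S_{k,r}\setminus J_k$. Let $r_k$ be the least $r\ge1$ such that either $k+r>N$, or
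$$\mu(S_{k,r})\le\tfrac32\mu_N(S'_{k,r})\quad\text{and}\quad\mu_N(S_{k,r})\le\tfrac32\mu(S'_{k,r}).$$
The two counts are binomial with means $r$ and $r+1$. Chernoff's bound therefore gives $\mathbb P(r_k>r)\le Ce^{-cr}$. On $J_k$, set $w^+=G((k+r_k)/N)-G((k-1)/N)$.

Fix $t>0$ and let $E=\{h>t+w^+\}$. Suppose $v\in E\cap J_k$. Then $k+r_k\le N$, since otherwise $h(v)\le G(1)-G(v)\le w^+(v)$. Monotonicity of $h+G$ also gives $h>t$ on $S'_{k,r_k}$.

Choose the leftmost cell $J_k$ that meets $E$, remove $S_{k,r_k}$, and repeat. The removed sets are disjoint and cover $E$, so $\mu(E)\le\frac32\mu_N(h>t)$. Integrating against $2t\,dt$ gives
$$\|(h-w^+)_+\|_{L_2(\mu)}^2\le\tfrac32\|h_+\|_{L_2(\mu_N)}^2.$$
The reflected construction gives a function $w^-$ and the analogous bound for $(-h-w^-)_+$ in terms of $h_-$. Both bounds also hold with $\mu$ and $\mu_N$ exchanged. Now
$$|h|\le(h-w^+)_++(-h-w^-)_++w^++w^-,$$
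and the first two terms have disjoint supports. Since $\sqrt{3/2}<5/4$, the norm inequalities hold with $W(G)=\|w^++w^-\|_{L_2(\mu+\mu_N)}$. The functions $w^\pm$ are linear in $G$, which gives subadditivity and homogeneity.

By Cauchy–Schwarz, $\mathbb E[\{1+N\mu_N(J_k)\}1\{r_k=r\}]\le Ce^{-cr}$. Hence
$$\mathbb E\|w^+\|^2_{L_2(\mu+\mu_N)}\le\frac CN\sum_{r\ge1}e^{-cr}\sum_{k=1}^N\Big\{G\Big(\frac{k+r}N\Big)-G\Big(\frac{k-1}N\Big)\Big\}^2\le C\sum_{r\ge1}e^{-cr}(r+1)^2\,\Omega(G).$$
The same bound applies to $w^-$. ∎

### B.2 A maximal inequality

**Lemma B.2.** *Let $(h_t)$ be measurable functions indexed by a countable subset of $\mathbb R$. Suppose a measurable $H$ bounds, pointwise, both $\sup_t|h_t|$ and the 3-variation of $t\mapsto h_t$. Then the empirical measure $\mathbb P_k$ of $k$ IID observations satisfies*
$$\mathbb E\sup_t|(\mathbb P_k-P)h_t|^2\le C\,PH^2/k.$$

*Proof.* For any probability measure $\pi$ and any $t_0<t_1<\cdots$, Minkowski's inequality gives
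$$\sum_j\|h_{t_j}-h_{t_{j-1}}\|_{L_2(\pi)}^3\le\|H\|_{L_2(\pi)}^3.$$
The covering number at radius $\varepsilon\|H\|_{L_2(\pi)}$ is therefore at most $1+\varepsilon^{-3}$. So the uniform entropy integral is bounded by a universal constant. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L_2$ norm of $\sqrt k\sup_t|(\mathbb P_k-P)h_t|$ by a constant times that integral times $(PH^2)^{1/2}$. ∎

In each application below, continuity or one-sided limits reduce the supremum to a countable one.

### B.3 The noise term for a fixed design

Let $\nu$ be a finite signed measure on an interval $J$ of reals or integers. Let $A_J$ be the supremum of $|\nu(J')|$ over upper sets $J'$ of $J$. If $h\ge0$, and $G$ and $h+G$ are bounded and non-decreasing, then
$$\Big|\int_Jh\,d\nu\Big|\le A_J\big(\sup\nolimits_Jh+2\operatorname{osc}_JG\big). \tag{5}$$
To see this, write $h=(h+G-\inf_JG)-(G-\inf_JG)$. Both parts are non-negative and non-decreasing, so the layer-cake formula applies to each.

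The next lemma is a variant of the bounds of Zhang (2002) and Bellec (2018).

**Lemma B.3.** *Let $\xi_1,\dots,\xi_k$ be independent and centered, with variances at most $\sigma^2$. Let $g\in\mathbb R^k$ be non-decreasing with $g_k-g_1\le V$. Then, with $|\cdot|$ the Euclidean norm,*
$$\mathbb E\sup_{u:\ u+g\text{ non-decreasing}}\big\{2\langle\xi,u\rangle-\tfrac18|u|^2\big\}\le C\big\{\sigma^2\log(ek)+\sigma^{4/3}V^{2/3}k^{1/3}\big\}.$$

*Proof.* The supremum is at most $8|\xi|^2$, which settles the case $V\ge\sigma k$. Otherwise let $\ell=\lceil(\sigma k/V)^{2/3}\rceil$, or $\ell=k$ if $V=0$.

Both $g+u_+$ and $g-u_-$ are non-decreasing, and the objective is the sum of its values at $u_+$ and $-u_-$. By reflection, it suffices to treat $u\ge0$.

Starting from the right, split the indices into blocks $B_0,B_1,\dots$ of sizes $2^j\wedge\ell$, the last possibly shorter. There are at most $C\{\log(ek)+k/\ell\}$ blocks. For $j\ge1$, let $z_j=\min_{B_{j-1}}u$ and $v_j=\operatorname{osc}_{B_j\cup B_{j-1}}g$. Let $z_0=u_k$ and $v_0=0$. Then
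$$\max_{B_j}u\le z_j+v_j,\qquad\sum_j|B_j|z_j^2\le3|u|^2,\qquad\sum_jv_j\le2V.$$
Apply (5) with $\nu=\sum_i\xi_i\delta_i$, followed by Young's inequality:
$$2\langle\xi,u\rangle-\tfrac18|u|^2\le2\sum_jA_{B_j}(z_j+3v_j)-\tfrac18|u|^2\le24\sum_j\frac{A_{B_j}^2}{|B_j|}+6\sum_jA_{B_j}v_j.$$
Doob's inequality gives $\mathbb EA_{B_j}^2\le4\sigma^2|B_j|$. The expectation is thus at most $C\{\sigma^2\log(ek)+\sigma^2k/\ell+\sigma V\sqrt\ell\}$, and the choice of $\ell$ gives the claim. ∎

## Appendix C. Slope Selection under Finite Variance

Put $W_0=W(Q)$ and $K=1+nW_0$. Since $\Omega(Q)\le1/N$, we always have $\mathbb EW_0^2\le C/n$. Under (A2), $Q$ is $1/c_0$-Lipschitz, so $\Omega(Q)\le1/(c_0N^2)$ and $\mathbb EK^2\le C$.

**Lemma C.1.** *Let $a<b$, $\lambda=b-a$, $u=\widehat f_b-\widehat f_a$ and $\mathcal V=\mathcal V_{a,b}$. Then*
$$\|\mathcal V\|_\infty\le\lambda,\qquad\|\mathcal V\|\le C(\|u\|+\lambda W_0). \tag{6}$$
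*Under (A2), moreover,*
$$\lambda\le Cn\|u\|,\qquad\|u\|_\infty\le Cn^{1/3}\|u\|,\qquad\|\mathcal V\|\le CK\|u\|,\qquad\|\mathcal V\|_\infty\le CKn^{1/3}\|u\|. \tag{7}$$

*Proof.* Let $\mathcal K_\lambda$ be the set of $h$ on $[0,1]$ such that $h+\lambda x$ is non-decreasing with values in $[0,\lambda]$. If $h\in\mathcal K_\lambda$, then $\|h\|_\infty\le\lambda$ and $h\circ Q\in\mathcal H(\lambda Q)$.

Each $c_L$ is non-decreasing with values in $[0,1]$. By (3), $\widehat f_t-\widehat f_s\in\mathcal K_{t-s}$ for $s<t$. This gives the first bound in (6).

Define $\mathcal V^+$ and $\mathcal V^-$ like $\mathcal V$, using only the positive or only the negative parts of the increments. Then $\mathcal V^\pm\le\mathcal V\le\mathcal V^++\mathcal V^-$. Any $h\in\mathcal K_{\lambda'}$ satisfies
$$h_+(y)\le h_+(z)+\lambda'(z-y)\quad(y<z),\qquad h_+(y)\le\lambda'(1-y).$$
Apply this to each increment and use the triangle inequality in $\ell_3$. This shows $\mathcal V^+\in\mathcal K_\lambda$, and symmetrically $-\mathcal V^-\in\mathcal K_\lambda$. Lemma B.1, Proposition 3.2, and Lemma B.1 again now give
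$$\|\mathcal V\|\le\tfrac52\|\mathcal V\|_N+2\lambda W_0\le C\|u\|_N+2\lambda W_0\le C(\|u\|+\lambda W_0).$$

Assume (A2). The function $u$ is affine with slope $-\lambda$ on at most $N$ intervals, whose lengths $l_j$ sum to one. Thus
$$\|u\|^2\ge\frac{c_0\lambda^2}{12}\sum_jl_j^3\ge\frac{c_0\lambda^2}{12N^2}.$$
This proves the first bound in (7) and, with (6), the third.

If $h\in\mathcal K_\lambda$ and $h(y)=s>0$, then $y+s/\lambda\le1$ and $h(z)\ge s-\lambda(z-y)$ for $z\ge y$. Negative values are treated symmetrically. Hence $\|h\|_\infty^3\le3\lambda\|h\|^2/c_0$. Applying this to $u$ and to $\pm\mathcal V^\pm$ gives the other two bounds. ∎

**Proof of Theorem 4.1.** Condition on $D_1$, including its $U_i$. Let $a\in\mathcal L$ minimize $\|\widehat f_L-f_0\|$, and put
$$d=\|\widehat f_a-f_0\|,\quad D=\|\widehat f_n-f_0\|,\quad u_t=\widehat f_t-\widehat f_a,\quad\eta=Y-\widehat f_a(X),\quad\ell_t=u_t^2-2\eta u_t.$$
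Since $\mathbb P'\ell_{\widehat L}\le0$, we have $D^2-d^2=P\ell_{\widehat L}\le(P-\mathbb P')\ell_{\widehat L}$.

For $r>0$, let $T_r=\{t\in\mathcal L:\|u_t\|\le r\}$. This set contains $a$, and it is compact by (A1) or by (7). Let $\mathcal V_r$ be the 3-variation of the path between $\min T_r$ and $\max T_r$. The fits at these two endpoints are within $2r$ of each other. We also have $|u_t|\le\mathcal V_r$ on $T_r$, and
$$\{P(\eta\mathcal V_r)^2\}^{1/2}\le\sigma\|\mathcal V_r\|+d\|\mathcal V_r\|_\infty. \tag{8}$$
For $s>0$, take $r=2(d+s)$. On the event $E_s=\{s<D-d\le2s\}$,
$$\widehat L\in T_r\quad\text{and}\quad(P-\mathbb P')\ell_{\widehat L}\ge D^2-d^2\ge sr/2. \tag{9}$$

*Part (i).* Write $\Lambda=|\mathcal L|$. On $T_r$, the function $H=2\mathcal V_r(\mathcal V_r+|\eta|)$ bounds both $|\ell_t|$ and its 3-variation. If $s\ge\Lambda W_0$, then (6) and (8) give $PH^2\le C(\sigma+\Lambda)^2r^2$. By (9), Lemma B.2 and Markov's inequality,
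$$\mathbb P(E_s\mid D_1)\le\frac{C(\sigma+\Lambda)^2}{ns^2}.$$
Sum this over $s,2s,4s,\dots$, and add $\mathbb P(\Lambda W_0>s)\le C\Lambda^2/(ns^2)$. We obtain $\mathbb P(D-d>s)\le C(\sigma+\Lambda)^2/(ns^2)$ for every $s>0$, which is (i).

*Part (ii).* Let $\gamma=n^{-1/7}/64$. We first show that, for large $n$, the event
$$\mathcal G=\{(P-\mathbb P')u_t^2\le4\gamma\|u_t\|^2\text{ for all }t\in\mathbb R\}$$
has conditional probability at least $1-Cn^3\exp(-cn^{1/21})$.

For $t\ne a$, let $v_t=u_t/(t-a)$. Lemma C.1 gives
$$\|v_t\|_\infty\le1,\qquad\|v_t\|\ge c/n,\qquad\|v_t\|_\infty\le Cn^{1/3}\|v_t\|.$$
The knots and $a$ divide $\mathbb R$ into at most $N+1$ intervals. On each of them, $v_t=\phi_1+\phi_2/(t-a)$ for fixed functions $\phi_1,\phi_2$, so $v_t$ moves along a line segment. Therefore $\{v_t\}$ contains an $n^{-2}$-net in supremum norm with at most $Cn^3$ elements.

For $Z\ge0$, Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
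$$\mathbb P\{\mathbb P'Z\le(1-\gamma)PZ\}\le\exp\Big\{-\frac{(n-N)\gamma^2(PZ)^2}{2PZ^2}\Big\}.$$
For $Z=v_t^2$, the right side is at most $\exp(-cn^{1/21})$. Take a union bound over the net. Outside the exceptional event, for large $n$ and every $t\neq a$,
$$(\mathbb P'v_t^2)^{1/2}\ge(1-\gamma)\|v_t\|-2n^{-2}\ge(1-2\gamma)\|v_t\|.$$
This implies $\mathcal G$.

Now let $s\ge64\gamma d$, so that $4\gamma r^2\le sr/4$. On $E_s\cap\mathcal G$, (9) forces
$$\sup_{t\in T_r}|(\mathbb P'-P)\eta u_t|\ge sr/8.$$
By (7) and (8), $P(\eta\mathcal V_r)^2\le CK^2(\sigma^2+n^{2/3}d^2)r^2$. Lemma B.2 and summation over $s,2s,4s,\dots$ give
$$\mathbb P(\{D-d>s\}\cap\mathcal G\mid D_1)\le CK^2\,\frac{\sigma^2/n+n^{-1/3}d^2}{s^2}.$$
Take $s=n^{-1/7}d+A\sigma/\sqrt n$, or let $s\downarrow0$ if this number is zero. The bound becomes $CK^2(A^{-2}+n^{-1/21})$. Take expectations, use $\mathbb EK^2\le C$, and choose $A=C/\sqrt\epsilon$ and $n$ large. ∎

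## Appendix D. Proofs of the Oracle Inequalities

**Proof of Theorem 4.2.** Put $g=f+Lx$, $\rho=f_0-f$ and $u=\widehat g_L-g$. Then $Y+LX=g(X)+\rho(X)+\xi$. The projection inequality gives $\|u\|_N^2\le\mathbb P_N(\rho+\xi)u$. Consequently,
$$\|\widehat f_L-f_0\|^2-\|\rho\|^2\le\|u\|^2-2\|u\|_N^2+2\mathbb P_N\xi u+2(\mathbb P_N-P)\rho u. \tag{10}$$

*Step 1: comparing the norms.* Order the training sample by the $U_i$. Let $\Xi$ be $\|\rho\|_\infty$ plus the largest absolute average of the errors over an initial or terminal segment. The extreme values of $\widehat g_L$ are response averages over such segments, so
$$g(0)-\Xi\le\widehat g_L\le g(1)+\Xi.$$
Doob's inequality, applied to dyadic ranges of segment lengths, gives $\mathbb E[\Xi^2\mid U_1,\dots,U_N]\le C(\sigma^2+\|\rho\|_\infty^2)$.

Let $\chi(0)=-1$, $\chi(1)=1$ and $\chi=0$ on $(0,1)$, and put $G=g\circ Q+\Xi\chi$. Then $u\circ Q\in\mathcal H(G)$ and $\Omega(\chi)\le4/N$. Also $W(G)\le W(g\circ Q)+\Xi W(\chi)$, where $W(\chi)$ depends only on the $U_i$. It follows that
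$$\mathbb EW(G)^2+\mathbb E\Omega(G)\le C\,\mathrm R^{\rm Grid}_{f,L}. \tag{11}$$
Lemma B.1 gives $\|u\|^2\le\frac74\|u\|_N^2+CW(G)^2$. The right side of (10) is therefore at most
$$CW(G)^2+\big\{2\mathbb P_N\xi u-\tfrac18\|u\|_N^2\big\}+\big\{2(\mathbb P_N-P)\rho u-\tfrac1{14}\|u\|^2\big\}. \tag{12}$$

*Step 2: the noise term.* Let the interval $I_j$ of the partition contain $N_j$ training points, and put $V_j=\operatorname{osc}_{I_j}g$. Apply Lemma B.3 to each non-empty piece, conditionally on the $U_i$. The positive part of the first brace in (12) has conditional mean at most
$$\frac CN\sum_j\big\{\sigma^2\log(e+eN_j)+\sigma^{4/3}V_j^{2/3}N_j^{1/3}\big\}\le C\,\mathrm R^{\rm Est}_{m,V}.$$
The last step uses Jensen's and Hölder's inequalities.

*Step 3: the misspecification term.* Fix $T\ge1$. Split $(0,1)$ into $k=\lceil N/T\rceil$ equal intervals $J_1,\dots,J_k$, numbered from the left. Define
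$$\nu(B)=(\mathbb P_N-P)[\rho(X)1\{U\in B\}],\qquad S_+^2=k\sum_jA_{J_j}^2,$$
with $A_J$ as in (5). Indicators of upper sets form a monotone family. Lemma B.2 therefore applies with $H=|\rho(X)|1\{U\in J_j\}$, and gives $\mathbb ES_+^2\le Ck\|\rho\|^2/N$.

Let $h=(u\circ Q)_+$, which belongs to $\mathcal H(G)$. Put $z_j=\inf_{J_{j+1}}h$ for $j<k$, $z_k=0$, and $v_j=G((j+1)/k)-G((j-1)/k)$. Then
$$\sup_{J_j}h\le z_j+v_j,\qquad\frac1k\sum_jz_j^2\le\|u\|^2,\qquad\frac1k\sum_jv_j^2\le16T^2\Omega(G).$$
For the last bound, the window defining $v_j$ overlaps at most $4N/k$ cells of the $1/N$-grid, and each cell overlaps at most four windows. By (5) and Cauchy–Schwarz,
$$\Big|\int h\,d\nu\Big|\le\sum_jA_{J_j}(z_j+3v_j)\le S_+\big\{\|u\|+12T\,\Omega(G)^{1/2}\big\}.$$
The negative part is handled by reflection, with a variable $S_-$ that has the same moment bound. By Young's inequality, the second brace in (12) is at most $C(S_+^2+S_-^2)+T^2\Omega(G)$. This non-negative variable has mean at most
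$$C(T^{-1}+N^{-1})\|\rho\|^2+CT^2\,\mathrm R^{\rm Grid}_{f,L}.$$
Take $T=C/\delta$ and combine this with (11) and Step 2. ∎

**Proof of Theorem 4.3.** Fix $L,m,V$ and $f$. Apply Theorem 4.2 with $\epsilon\delta/8$ in place of $\delta$. By Markov's inequality, with probability at least $1-\epsilon/2$,
$$\|\widehat f_L-f_0\|^2\le(1+\delta/4)\|f-f_0\|^2+C_{\epsilon,\delta}\big(\mathrm R^{\rm Est}_{m,V}+\mathrm R^{\rm Grid}_{f,L}\big).$$
Apply Theorem 4.1 at level $\epsilon/2$, and square using $(x+y)^2\le(1+\delta/4)x^2+(1+4/\delta)y^2$. Under (A2), take $n$ large enough that $(1+n^{-1/7})^2\le1+\delta/4$. Since $(1+\delta/4)^3\le1+\delta$, the claimed bound holds for this comparator. The infimum is deterministic, so a minimizing sequence and continuity of probability complete the proof. ∎

**Proofs of Corollaries 4.4 and 4.5.** For the first, let $B=\|f_0\|_\infty+L_+$ and truncate $g=f+Lx$ to $[-B,B]$. This increases neither $\|f-f_0\|$ nor the number of steps. By (4), the truncated function has $\mathrm R^{\rm Grid}_{f,L}\le C(\sigma^2+B^2)/n$. For the second, take $f=f_0$ and use (4), first with the class $\mathcal F_{1,V_0}(L_0)$ and then with $\mathcal F_{m,0}(L_0)$. ∎

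## Appendix E. Approximation Results and Lower Bounds

### E.1 Upper bounds

**Proofs of Corollary 5.1 and Theorem 5.2(i).** For $A\le L\le An$, we use a one-sided form of the classical Lipschitz envelope:
$$f(x)=\sup_{0\le y\le x}\{f_0(y)-L(x-y)\}.$$
Then $f_0\le f\le A$, and $g=f+Lx$ is non-decreasing with $g(1)-g(0)\le3L$. Each increment in (4) is at most $2A+L/(c_0N)\le CA$, so $\omega_n(g)\le CAL/n$. Theorem 4.3 with $m=1$ gives, with probability at least $1-\epsilon$,
$$\|\widehat f_n-f_0\|^2\le2\|f-f_0\|^2+C_{\epsilon,A,\sigma}(L/n)^{2/3}. \tag{13}$$

For Corollary 5.1, let $h=n^{-1/(2\alpha+1)}$ and $L=Ah^{\alpha-1}$. Then $f-f_0\le\sup_{s\ge0}(As^\alpha-Ls)\le Ah^\alpha$ and $L/n=Ah^{3\alpha}$. Both terms in (13) are at most a constant times $h^{2\alpha}$.

For Theorem 5.2(i), let $\psi(x)$ be the variation of $f_0$ on $[0,x]$. Only points with $x-y\le A/L$ matter in the supremum, so
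$$0\le f(x)-f_0(x)\le\psi(x)-\psi((x-A/L)_+)\le A.$$
The difference of the $\psi$ terms has Lebesgue integral at most $A^2/L$. Hence $\|f-f_0\|^2\le c_1A^3/L$. Take $L=An^{2/5}$ in (13). ∎

### E.2 Lower bounds

**Lemma E.1.** *Let $X$ be uniform, and let $\xi$ be centered normal with variance $\sigma^2>0$ and independent of $X$. Suppose $f_0$ is affine with slope $\beta$ on $[0,1/2]$. Let $\lambda_0>0$ satisfy $\kappa:=(\lambda_0^2n/\sigma^2)^{1/3}\ge\log(en)$. With probability at least $1-\epsilon$,*
$$\inf_{L\ge\lambda_0-\beta}\|\widehat f_L-f_0\|^2\ge c\,\epsilon^2(\sigma^2\lambda_0/n)^{2/3}.$$

*Proof.* For $\lambda>0$, let $k(\lambda)$ be the number of values taken by $\widehat g_{\lambda-\beta}$ on $[0,1/2]$. By Proposition 3.1, it is non-decreasing in $\lambda$. Let $\widetilde k(\lambda)$ be the number of values of the isotonic fit computed from the training points in $[0,1/2]$ alone. The jump criterion of Appendix A gives $k(\lambda)\le1+\widetilde k(\lambda)$.

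Let $u$ be the error vector of the restricted fit. Its target is non-decreasing, so $|u|^2\le\langle\xi,u\rangle$. The divergence of isotonic projection equals the number of distinct fitted values almost everywhere (Meyer and Woodroofe, 2000). Stein's identity and Lemma B.3, both applied given the design, yield
$$\sigma^2\mathbb E\widetilde k(\lambda)=\mathbb E\langle\xi,u\rangle\le\mathbb E\{2\langle\xi,u\rangle-|u|^2\}\le C\{\sigma^2\log(en)+\sigma^{4/3}\lambda^{2/3}n^{1/3}\}.$$
Thus $\mathbb Ek(2^{j+1}\lambda_0)\le C2^{2j/3}\kappa$ for $j\ge0$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$,
$$k(2^{j+1}\lambda_0)\le C2^j\kappa/\epsilon\quad\text{for all }j\ge0.$$
On this event, monotonicity gives $k(\lambda)\le C\kappa\lambda/(\epsilon\lambda_0)$ for all $\lambda\ge\lambda_0$.

On $[0,1/2]$, the function $\widehat f_{\lambda-\beta}-f_0$ has $k(\lambda)$ affine pieces of slope $-\lambda$. Its squared norm is therefore at least $\lambda^2/\{96k(\lambda)^2\}\ge c\epsilon^2\lambda_0^2/\kappa^2$, which is the claim. ∎

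**Proof of Theorem 5.2(ii).** Let $\lambda_0=n^{2/5}$. Lemma E.1 covers all $L\ge\lambda_0$. If $L\le\lambda_0$ and $0<s<1/(4\lambda_0)$, then
$$\widehat f_L(\tfrac12-s)-\widehat f_L(\tfrac12+s)\le2s\lambda_0\le\tfrac12.$$
The corresponding difference for $f_0$ is one. The squared errors at these two points thus sum to at least $1/8$. Integrating over $s$ gives $\|\widehat f_L-f_0\|^2\ge1/(32\lambda_0)$. ∎

**Proof of Proposition 4.6.** (i) Split $[0,1]$ into $n^4$ equal cells. On each cell, let $\rho$ equal an independent centered normal variable with standard deviation $1/\log n$, truncated to $[-1,1]$. Put $f_0=2x+\rho$ and $Y=f_0(X)$.

With probability $1-o(1)$, the covariates fall in distinct cells and none of those cells is affected by truncation. Averaged over $\rho$, the law of the sample is therefore within $o(1)$ in total variation of the Gaussian model with regression function $2x$ and noise level $1/\log n$. Apply Lemma E.1 to that model with $\beta=2$ and $\lambda_0=1$. With probability at least $3/4-o(1)$,
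$$\|\widehat f_n-2x\|^2\ge c(n\log^2n)^{-2/3}.$$

By Kolmogorov's inequality, $\sup_v|\int_0^v\rho|\le1/n$ with probability at least $1-n^{-2}$. Let $f$ be a non-decreasing $n$-step function with values in $[0,2]$ and $|f-2x|\le2/n$. Both $\widehat f_n-2x$ and $f-2x$ have supremum norm and total variation at most $C$. Integration by parts shows that their inner products with $\rho$ are $O(1/n)$ on this event. Hence
$$\|\widehat f_n-f_0\|^2-\|f-f_0\|^2\ge\|\widehat f_n-2x\|^2-C/n.$$
By Fubini's theorem, some fixed realization of $\rho$ has the stated property.

(ii) Fix $\theta\in(0,1/2)$. Let $P_X$ put mass $1/n$ at $1$ and divide the rest equally between $0$ and $\theta$. Let $f_0=\theta\Lambda1_{\{0\}}$. With probability tending to $1/e$, no covariate equals $1$ and both subsamples contain $0$ and $\theta$. On this event, $L=\Lambda$ is the only slope in $\mathcal L$ with zero validation error. Then $\widehat f_n(1)=-(1-\theta)\Lambda$, so the loss is at least $\Lambda^2/(4n)$. Finally, $\|f_0\|_\infty=\theta\Lambda$ can be made arbitrarily small. ∎
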